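# Multidimensional Spectral Compressive Sensing Down to the Diffraction Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral compressive sensing recovers a sum of sinusoids by repeatedly projecting onto a model that forbids closely spaced frequencies. Imaging and array processing need this projection in several dimensions, where even the smallest usable separation is unknown. We show that every convex aperture, in any fixed dimension, has a sharp diffraction limit $\alpha_*$. Below it, every estimator has exponential worst-case noise amplification. Above it, the amplification is bounded independently of the number of sinusoids and of their amplitudes.

We then give a nearly linear-time algorithm that works throughout the stable range. Fix separations $\alpha>\beta>\alpha_*$. From arbitrary data, the algorithm returns at most $K$ sinusoids separated by $\beta$. Up to an additive tolerance, their residual is within a factor $1+\epsilon$ of the best fit by $K$ sinusoids separated by $\alpha$. This factor holds for continuously tapered apertures, such as that of the Airy pattern, and becomes a constant for untapered ones. The slack is necessary: in two or more dimensions, approximation with $\beta=\alpha$ is NP-hard for every rational $\alpha>\alpha_*$.

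The algorithm yields stable recovery from $O(K\log(eN^d/K))$ Gaussian measurements. For a circular aperture in the plane it covers all separations above Rayleigh's $1.22$ Abbe lengths, whereas the best previous polynomial-time guarantee we know of required $1.53$. Constants depend on the dimension, aperture, taper, separations and $\epsilon$.

*Keywords:* compressive sensing, spectral estimation, structured sparsity, diffraction limit, approximation algorithms

## 1. Introduction

Compressive sensing (CS) reconstructs a structured signal from few linear measurements. In the model-based approach [2], recovery alternates between a gradient step and a projection onto the signal model. Duarte and Baraniuk [1] applied this approach to *frequency-sparse* signals, which are sums of a few sinusoids. Their spectral compressive sensing (SCS) framework controls the coherence of the sinusoidal dictionary by requiring the frequencies to be well separated. They anticipated that the same idea would work for components with several parameters, as in localization and imaging.

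Two obstacles stand in the way. First, the projection is a nonconvex least-squares problem. Separated sinusoids are not orthogonal, so selecting large periodogram values does not solve it. Second, in more than one dimension we do not know how much separation to require. In one dimension there is a sharp threshold, attained by the matrix pencil method [3]. For a circular aperture in the plane, Chen and Moitra [4] proved exponential instability below $1.15$ Abbe lengths and gave a polynomial-time algorithm above $1.53$. Rayleigh's classical value, $1.22$, lies in the gap.

The goal of this paper is to show that efficient recovery extends all the way to the threshold for stable recovery, *whatever that threshold is*. Here stability means that the parameter error is at most proportional to the noise. In Section 3 we prove that every convex aperture has a sharp threshold $\alpha_*$, and that for a disk it is at most the Rayleigh length.

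In Section 4 we treat the projection at separations $\alpha>\alpha_*$. In two or more dimensions it is NP-hard to approximate if the output must keep exactly the same separation. With any fixed slack in the separation, it can be approximated in nearly linear time. The factor is $1+\epsilon$ for a continuously tapered aperture and a constant for an untapered one. We assume nothing about the data, the phases or the dynamic range. CS recovery follows.

The key step is to optimize over the *difference* between the current estimate and the unknown optimum. Stability splits this difference into local edits whose total energy is controlled by the current residual, however large the amplitudes are. Distant edits barely interact, so they can be chosen in independent cubes of bounded size. The algorithm never needs to know why the problem is stable.

Our results are theoretical. The search within each cube is exhaustive, and its constants are large. Section 5 discusses earlier work.

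## 2. Background

### 2.1. Frequency-sparse signals in $d$ dimensions

An *aperture* is an open convex set $\Omega\subset(-1/2,1/2)^d$ containing the origin. For an integer $N$, put $P=N^d$. Frequencies lie on the torus $\mathbb R^d/N\mathbb Z^d$, with Euclidean distance $|f-g|$. Define
$$\mathbf e(f)[n]=P^{-1/2}e^{2\pi i f\cdot n/N},\qquad n\in\mathbb Z^d\cap N\Omega .$$
A *tone* is a pair $(a,f)$ with $a\in\mathbb C$. A finite list of tones is a *spectrum*. We identify it with the measure $\sum_k a_k\delta_{f_k}$, and its signal is $\mathbf x=\sum_k a_k\mathbf e(f_k)$. Such signals are always understood to come with their spectra.

A *taper* is a continuous function $w:\mathbb R^d\to[0,1]$ that is positive exactly on $\Omega$. It defines the norm
$$\|\mathbf x\|_w^2=\sum_n w(n/N)^2|\mathbf x[n]|^2\le\|\mathbf x\|_2^2$$
and the corresponding inner product.

This setting includes imaging. If $w$ is the transfer function of an instrument, then $\|\mathbf x\|_w$ is the norm of the periodic image of point sources located at the $f_k$. Least squares in this norm is maximum likelihood under white Gaussian pixel noise. The transfer function of the Airy pattern is a taper on a disk. If that disk has radius $\kappa$, the Abbe length is $1/\kappa$.

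Throughout, $c$ and $C$ denote positive constants that may depend on $d$, $\Omega$, $w$ and the separations. They never depend on $N$, $K$ or the data.

### 2.2. The coherence-inhibiting model

A spectrum is *$\alpha$-separated* if its frequencies are pairwise at least $\alpha$ apart. We assume $N\ge\alpha$, so that its periodic extension to $\mathbb R^d$ is also $\alpha$-separated. For $1\le K\le P$, let $\mathcal T_{K,\alpha}$ be the set of signals of $\alpha$-separated spectra with at most $K$ tones. This is the gridless, $d$-dimensional version of the model in [1]. The *structured sparse approximation* problem is to minimize $\|\mathbf y-\mathbf x\|$ over $\mathbf x\in\mathcal T_{K,\alpha}$.

### 2.3. Comparing spectra

One spectrum can be turned into another by a list of *edits* that touches each tone at most once.

- *Deleting* or *inserting* $(a,f)$ has size $s=|a|$ and is anchored at $f$.
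- *Adjusting* $(a,g)$ to $(b,f)$ is anchored at $g$ and has size given by
$$s^2=|a-b|^2+(|a|^2+|b|^2)|f-g|^2 .$$

Let $\operatorname{dist}(\mathbf x,\mathbf x')^2$ be the minimum of $\sum_e s_e^2$ over all such lists. This measures amplitude errors, amplitude-weighted frequency errors, and missed or spurious tones.

A list between two $\beta$-separated spectra is *admissible* if it moves no frequency by more than $\beta/2$. For $0<\theta\le\beta/2$, the *$\theta$-matching* is the admissible list that pairs tones at distance less than $\theta$ and deletes or inserts the rest. The following lemma is proved in Appendix A.

**Lemma 1.** *Fix $\beta>0$ and consider $\beta$-separated spectra.*

1. *The $\theta$-matching satisfies $\sum_e s_e^2\le C_\theta\operatorname{dist}(\mathbf x,\mathbf x')^2$.*
2. *Any part of an admissible list changes the signal by a vector $\mathbf v$ with $\|\mathbf v\|_2^2\le C\sum_e s_e^2$, summed over that part. In particular, $\|\mathbf x-\mathbf x'\|_2\le C\operatorname{dist}(\mathbf x,\mathbf x')$.*
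3. *The set of differences $\mathbf x-\mathbf x'$ with $\mathbf x,\mathbf x'\in\mathcal T_{K,\beta}$ and $\operatorname{dist}(\mathbf x,\mathbf x')\le1$ has Gaussian width at most $C\sqrt{K\log(eP/K)}$.*

## 3. Parameter Estimation and the Diffraction Limit

### 3.1. A sharp threshold

**Definition 1.** A separation $\alpha$ is *unstable* if there is $c>0$ with the following property. For all sufficiently large $R$ and all $N\ge4R$, some two $\alpha$-separated spectra supported in the ball of radius $R$ satisfy
$$\|\mathbf x-\mathbf x'\|_2<e^{-cR}\operatorname{dist}(\mathbf x,\mathbf x').$$
The *diffraction limit* $\alpha_*=\alpha_*(\Omega)$ is the supremum of the unstable separations, or zero if there are none.

At an unstable separation, any estimator with a guarantee $\operatorname{dist}(\widehat{\mathbf x},\mathbf x)\le A\|\text{noise}\|_2$ has $A\ge e^{cR}$. Indeed, exact data from one spectrum of the pair are slightly noisy data from the other. These spectra have only $O(R^d)$ tones.

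The next theorem rules out an intermediate range of separations with, for example, polynomial noise amplification. It is proved in Appendix B.

**Theorem 1.** *Every aperture has $1\le\alpha_*<\infty$, and every $\alpha<\alpha_*$ is unstable. For every $\alpha>\alpha_*$ and every taper $w$, all pairs of $\alpha$-separated spectra satisfy*
$$\operatorname{dist}(\mathbf x,\mathbf x')\le C\|\mathbf x-\mathbf x'\|_w . \tag{1}$$

### 3.2. Circular apertures

Let $j_d$ be the first positive zero of the Bessel function $J_{d/2}$.

**Theorem 2.** *If $\Omega$ is the centered ball of radius $\kappa$, then $\alpha_*\le j_d/(\pi\kappa)$. In the plane,*
$$1.154\ldots=\frac2{\sqrt3}\le\kappa\alpha_*\le\frac{j_2}{\pi}=1.219\ldots$$

The upper value is Rayleigh's criterion. Its role in conditioning, and the Bessel bump that we use, come from work of Hockmann and Kunis [5, 6]. The hexagonal lower bound is that of [4]. Appendix C gives a short proof in the form we need, which covers arbitrary pairs of spectra with complex amplitudes.

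## 4. Spectral Compressive Sensing in $d$ Dimensions

### 4.1. Exact separation is intractable

Stability alone does not make projection onto $\mathcal T_{K,\alpha}$ tractable.

**Theorem 3.** *Fix $d\ge2$, an aperture, a taper, a rational $\alpha>\alpha_*$ and an integer $p\ge1$. Given $N$, $K$ and data $\mathbf y$ with rational real and imaginary parts, it is NP-hard to distinguish*
$$\inf_{\mathbf x\in\mathcal T_{K,\alpha}}\|\mathbf y-\mathbf x\|_2\le1
\qquad\text{from}\qquad
\inf_{\mathbf x\in\mathcal T_{K,\alpha}}\|\mathbf y-\mathbf x\|_w\ge2^{N^p}.$$
*This holds even when $K\le N^{1/p}$.*

The proof is in Appendix D. A tone squeezed between two much stronger tones must move to one side or the other, and chains of tones add up these binary choices. The instances have exponential dynamic range and depend on very small violations of the separation. Any fixed slack removes the difficulty, as we now show.

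### 4.2. Structured sparse approximation algorithm

Fix $\alpha>\beta>\alpha_*$ and put $\theta=\min\{(\alpha-\beta)/2,\ \beta/4,\ 1\}$. Our estimates lie in $\mathcal T_{K,\beta}$ and compete with $\mathcal T_{K,\alpha}$.

Tile the torus by cubes. Given an admissible list of edits, let $\mathbf v_B$ be the change in the signal caused by the edits anchored in the cube $B$, and let $\mathbf v=\sum_B\mathbf v_B$. Appendix E proves the next two lemmas.

**Lemma 2.** *For every $\tau>0$ there are $Q\ge2\alpha+1$ and $\Lambda$, independent of $N$ and of the tiling, such that*
$$\Big|\|\mathbf v\|_w^2-\sum_B\|\mathbf v_B\|_w^2\Big|\le\sum_e\lambda_es_e^2 .$$
*Here $\lambda_e=\tau+\Lambda$ if the anchor of $e$ is at distance less than $Q$ from a face of the tiling, and $\lambda_e=\tau$ otherwise.*

**Lemma 3.** *Suppose each of $m$ groups offers at most one option of each weight in $\{0,\dots,W\}$, with a real cost. A cheapest choice of one option per group with total weight at most $K$, if one exists, can be found in $O_W(m\log 2m)$ operations.*

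The algorithm uses $\tau,Q,\Lambda$ and two more constants: a large integer $T$ and a small mesh $h$ with $1/h$ an integer.

*Tilings.* Put $L=4QT$ and cut each axis into $\lfloor N/L\rfloor$ equal intervals. Following the shifting method of [7, 8], use the translates of this tiling by $4Qt(1,\dots,1)$ for $0\le t<T$. Any point is at distance less than $2Q$ from a face in at most $d$ of these tilings. If $N<L$, treat the torus as a single cube without faces.

*Local candidates.* Let $\mathbf x_0\in\mathcal T_{K,\beta}$ be the current estimate and $\rho>0$ a search radius. A candidate for the cube $B$ first chooses a scale $q=2^k\rho$ with $P^{-1/2}\le2^k\le C_0$, where $C_0$ is a sufficiently large constant. Let
$$\mathcal A_q=\{a\in hq(\mathbb Z+i\mathbb Z):|a|\le2q\}.$$
The candidate may delete any tones of $\mathbf x_0$ in $B$. At anchors at least $Q$ from the faces, it may also:

- insert tones with frequency in $h\mathbb Z^d$ and amplitude in $\mathcal A_q$;
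- adjust a tone $(a,g)$ by adding an element of $\mathcal A_q$ to $a$ and a vector in $h\ell\mathbb Z^d$ of length at most $2\ell$ to $g$, where $\ell=\min\{\theta,q/|a|\}$.

The resulting tones in $B$ must be $\beta$-separated. Strong tones are thus moved on finer grids, but each cube has only $O(\log 2N)$ candidates. Since only deletions occur near faces, any choice of one candidate per cube gives a $\beta$-separated spectrum.

*Costs.* For data $\mathbf z$, give a candidate the cost
$$J_B=\|\mathbf v_B\|_w^2-2\operatorname{Re}\langle\mathbf z-\mathbf x_0,\mathbf v_B\rangle_w+\sum_{e\in B}\lambda_es_e^2 .$$
By Lemma 2,
$$0\le\|\mathbf z-\mathbf x_0\|_w^2+\sum_BJ_B-\|\mathbf z-\mathbf x_0-\mathbf v\|_w^2\le2\sum_e\lambda_es_e^2 . \tag{2}$$

> **Algorithm 1.** Coherence-inhibiting refinement $\mathbb T(\mathbf z,\mathbf x_0,\rho)$
>
> **Inputs:** data $\mathbf z$, estimate $\mathbf x_0\in\mathcal T_{K,\beta}$, radius $\rho$
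> **Output:** estimate $\mathbf x_1\in\mathcal T_{K,\beta}$
>
> 1. For each tiling and each cube, list the candidates and compute their costs.
> 2. For each tiling, choose one candidate per cube to minimize $\sum_BJ_B$, subject to at most $K$ tones in total.
> 3. Apply to $\mathbf x_0$ the choice with the smallest total cost, and return the result.

**Proposition 1.** *For every $\epsilon\in(0,1)$, the constants can be chosen so that the following holds. For every $\mathbf x\in\mathcal T_{K,\alpha}$ with $\|\mathbf x-\mathbf x_0\|_w\le\rho$, there is $\mathbf x'\in\mathcal T_{K,\beta}$ with*
$$\|\mathbf x'-\mathbf x\|_w\le\epsilon\rho,\qquad
\|\mathbf z-\mathbf x_1\|_w^2\le\|\mathbf z-\mathbf x'\|_w^2+\epsilon^2\rho^2 . \tag{3}$$
*Given the values $w(n/N)$, the algorithm takes $O_\epsilon(Pb^{d+1})$ arithmetic operations, where $b=\log\big(2N+N(\|\mathbf z\|_w+\|\mathbf x_0\|_w)/\rho\big)$.*

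*Proof.* Consider the $\theta$-matching from $\mathbf x_0$ to $\mathbf x$. Both spectra are $\beta$-separated, so Theorem 1 and Lemma 1 give $\sum s_e^2\le C\rho^2$. Call an edit *marginal* if its anchor is at distance less than $2Q$ from a face. For one of the tilings,
$$\sum_{e\text{ marginal}}s_e^2\le C\rho^2/T . \tag{4}$$

We construct $\mathbf x'$ in this tiling. Perform all deletions, and discard the marginal insertions and adjustments. In each cube $B$, let $q_B$ be the smallest allowed scale that is at least the size of every edit in $B$. It exists if $C_0$ is large enough. There are at most $P$ cubes, so $\sum_Bq_B^2\le C\rho^2$.

Round the remaining insertions and adjustments to the grids at scale $q_B$. An adjustment from $(a,g)$ to $(a',f)$ has $|a'-a|\le q_B$ and $|f-g|\le\ell$, so it lies within the range of these grids. Rounding changes its amplitude by at most $hq_B$ and its frequency by at most $\sqrt d\,h\ell$. Since $|a'|\ell\le2q_B$, the rounding error is an edit of size at most $Chq_B$. The same bound holds for insertions. The rounded edits have sizes $s_e'\le s_e+Chq_B$, and for small $h$ their anchors remain at least $Q$ from the faces.

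For small $h$, each tone of $\mathbf x'$ is within $\theta$ of a distinct tone of $\mathbf x$. This includes tones whose adjustments were discarded. Hence $\mathbf x'$ has at most $K$ tones and separation at least $\alpha-2\theta\ge\beta$. It is therefore among the choices considered by the algorithm.

Each cube contains at most $CL^d$ edits. By (4),
$$\operatorname{dist}(\mathbf x',\mathbf x)^2\le C(T^{-1}+h^2L^d)\rho^2,\qquad
\sum_e\lambda_e(s_e')^2\le C\big(\tau(1+h^2L^d)+\Lambda/T\big)\rho^2 .$$
Choose $\tau$ small, which fixes $Q$ and $\Lambda$. Then choose $T$ large, and finally $h$ small. Lemma 1 gives the first inequality in (3). Since $\mathbf x_1$ has total cost at most that of $\mathbf x'$, (2) gives the second, even with $\epsilon^2/2$ in place of $\epsilon^2$.

For the running time, each cost is a bounded-length combination of values of the trigonometric polynomials $\langle\mathbf z-\mathbf x_0,\mathbf e(f)\rangle_w$ and $\langle\mathbf e(f),\mathbf e(0)\rangle_w$. By (1), all amplitudes are $O(\|\mathbf x_0\|_w+\rho)$. Truncating the expansion (A.1) at order $O_\epsilon(b)$ therefore gives every total cost to within $\epsilon^2\rho^2/4$. This requires $O_\epsilon(b^d)$ fast Fourier transforms and $O_\epsilon(b^d)$ operations per value. The samples of $\mathbf x_0$ are computed in the same way. Step 2 is Lemma 3, after keeping the cheapest candidate for each number of tones in each cube. □

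Iterating Algorithm 1 gives our main result.

**Theorem 4.** *Fix an aperture, a taper $w$, separations $\alpha>\beta>\alpha_*$ and $\epsilon\in(0,1)$. There is a deterministic algorithm that, given any $\mathbf y$, $K$ and $0<\eta\le\|\mathbf y\|_w$, returns $\widehat{\mathbf x}\in\mathcal T_{K,\beta}$ with*
$$\|\mathbf y-\widehat{\mathbf x}\|_w\le(1+\epsilon)\inf_{\mathbf x\in\mathcal T_{K,\alpha}}\|\mathbf y-\mathbf x\|_w+\eta . \tag{5}$$
*It takes $O_\epsilon\big(P\log^{d+2}(2N\|\mathbf y\|_w/\eta)\big)$ arithmetic operations. Moreover, every $\mathbf x\in\mathcal T_{K,\alpha}$ satisfies*
$$\operatorname{dist}(\widehat{\mathbf x},\mathbf x)\le C(\|\mathbf y-\mathbf x\|_w+\eta),\qquad
\|\mathbf y-\widehat{\mathbf x}\|_2\le C(\|\mathbf y-\mathbf x\|_2+\eta). \tag{6}$$

*Proof.* Start from $\mathbf x_0=0$ and write $R_t=\|\mathbf y-\mathbf x_t\|_w$. Stop if $R_t\le\eta$. Otherwise compute $\mathbb T(\mathbf y,\mathbf x_t,2R_t)$ with accuracy $\epsilon/8$, and let $\mathbf x_{t+1}$ be the better of this output and $\mathbf x_t$.

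Fix $\mathbf x\in\mathcal T_{K,\alpha}$ and put $E=\|\mathbf y-\mathbf x\|_w$. If $R_t\ge E$, then $\|\mathbf x-\mathbf x_t\|_w\le2R_t$, and (3) gives
$$R_{t+1}\le E+(\epsilon/2)R_t .$$
If $R_t<E$, this inequality holds trivially. Thus $R_t\le(1+\epsilon)E+2^{-t}\|\mathbf y\|_w$, which proves (5) after $\lceil\log_2(\|\mathbf y\|_w/\eta)\rceil$ steps. Theorem 1 gives the first bound in (6), and Lemma 1 then gives the second. □

**Corollary 1.** *Consider a mixture of at most $K$ planar Airy patterns with cutoff $\kappa\le1/2$. Suppose their centers lie in a known disk of radius $N/4$ and are separated by a fixed $\alpha>j_2/(\pi\kappa)$. From $m$ independent photons, the weights and centers can be estimated in time polynomial in $N$ and $m$, with $\mathbb E\operatorname{dist}(\widehat{\mathbf x},\mathbf x)^2\le C/m$.*

*Proof.* A photon position $X$ satisfies $\mathbb E e^{2\pi iX\cdot n/N}=\sqrt P\,w(n/N)\mathbf x[n]$, where $w$ is the Airy transfer function. Divide the empirical mean by $\sqrt P\,w(n/N)$ to obtain $\mathbf y[n]$. Then $\mathbb E\|\mathbf y-\mathbf x\|_w^2\le1/m$. Apply Theorem 2 and (6) with $\eta=(Pm)^{-1/2}$. □

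### 4.3. Recovery algorithm and required number of measurements

Now let $\mathbf y=\Phi\mathbf x+\mathbf n$, where $\Phi$ has $M$ rows and acts on the untapered samples. Choose any taper for use within the decoder. We insert Algorithm 1, with accuracy $1/16$, into the spectral iterative hard thresholding scheme of [1].

> **Algorithm 2.** Multidimensional spectral iterative hard thresholding
>
> **Inputs:** $\Phi$, measurements $\mathbf y$, noise bound $\eta>0$
> **Initialize:** $\mathbf x_0=0$, $\rho_0=2(\|\mathbf y\|_2+\eta)$
>
> For $t=0,1,\dots$:
> 1. $\mathbf x_{t+1}\leftarrow\mathbb T\big(\mathbf x_t+\Phi^H(\mathbf y-\Phi\mathbf x_t),\ \mathbf x_t,\ \rho_t\big)$
> 2. $\rho_{t+1}\leftarrow\rho_t/2+4\eta$

**Theorem 5.** *Fix $\alpha>\beta>\alpha_*$. Let $\Phi$ have independent $\mathcal N(0,1/M)$ entries, with $M\ge CK\log(eP/K)$. With probability at least $1-2e^{-cM}$, for all $\mathbf x\in\mathcal T_{K,\alpha}$ and all $\|\mathbf n\|_2\le\eta$, the iterates $\mathbf x_t\in\mathcal T_{K,\beta}$ satisfy*
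$$\|\mathbf x_t-\mathbf x\|_2+\operatorname{dist}(\mathbf x_t,\mathbf x)\le C(2^{-t}\|\mathbf y\|_2+\eta).$$

*Proof.* Let $U=\{\mathbf u\in\mathcal T_{K,\beta}-\mathcal T_{K,\beta}:\|\mathbf u\|_w\le1\}$, and define $\|\mathbf r\|_*=\sup_{\mathbf u\in U}|\langle\mathbf r,\mathbf u\rangle_w|$. Expanding the second inequality in (3) gives
$$\|\mathbf x_1-\mathbf x'\|_w^2\le2(\|\mathbf z-\mathbf x\|_*+\epsilon\rho)\|\mathbf x_1-\mathbf x'\|_w+\epsilon^2\rho^2 .$$
Consequently,
$$\|\mathbf x_1-\mathbf x\|_w\le2\|\mathbf z-\mathbf x\|_*+4\epsilon\rho . \tag{7}$$

Let $\mathbf W=\operatorname{diag}(w(n/N))$ and $V=U+\mathbf W^2U$. By Theorem 1 and Lemma 1, $V$ has Euclidean radius at most $C$ and Gaussian width at most $C\sqrt{K\log(eP/K)}$.

The matrix deviation inequality [10] states that, for a bounded real set $V$, with probability at least $1-e^{-u^2}$,
$$\sup_{\mathbf v\in V}\big|\|\Phi\mathbf v\|_2-\|\mathbf v\|_2\big|\le C\,\frac{\operatorname{width}(V)+u\operatorname{rad}(V)}{\sqrt M}.$$
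Apply it to the real and imaginary parts of $V$ with $u=c\sqrt M$, and polarize. For all $\mathbf u,\mathbf u'\in U$ we obtain
$$|\langle(\mathbf I-\Phi^H\Phi)\mathbf u,\mathbf W^2\mathbf u'\rangle|\le\tfrac18,\qquad
\|\Phi\mathbf W^2\mathbf u\|_2\le2,\qquad
\|\Phi\mathbf u\|_2\ge\tfrac12\|\mathbf u\|_w .$$

The last bound gives $\|\mathbf x\|_w\le\rho_0$. If $\|\mathbf x_t-\mathbf x\|_w\le\rho_t$, the first two show that the next input $\mathbf z$ has $\|\mathbf z-\mathbf x\|_*\le\rho_t/8+2\eta$. By (7), $\|\mathbf x_{t+1}-\mathbf x\|_w\le\rho_{t+1}$. Since $\rho_t\le2^{1-t}\|\mathbf y\|_2+8\eta$, Theorem 1 and Lemma 1 finish the proof. □

## 5. Related Work and Extensions

The closest results on resolution are those of Moitra [3] and of Chen and Moitra [4]. Theorem 1 gives a sharp transition of the kind in [3] for every convex aperture. For a field of view of polynomial size, Corollary 1 lowers the algorithmic constant of [4] from $1.53$ to $1.22$. Conditioning bounds from minorant functions were developed by Diederichs [24] and by Hockmann and Kunis [5, 6]. Such bounds do not by themselves provide an algorithm. Theorem 4 converts any bound on $\alpha_*$ into one.

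Convex programs recover separated spectra under sufficient separation conditions, from full or compressive data [11–14]. Gradient-MUSIC attains optimal error rates for sufficiently separated frequencies when the noise is small relative to the weakest tone [15, 16]. These results do not approximate the least-squares optimum for arbitrary data. In one dimension, low-rank Hankel methods [17] and adaptive filters [18] estimate the signal through its shift-invariant structure, without imposing a separation constraint on the output.

Iterations with approximate projections are analyzed in [19, 21, 22], and the outer argument in Theorem 5 is of that type. For coherent dictionaries, obtaining the projection has been the main difficulty [19, 20]. Band exclusion combined with local optimization was proposed by Fannjiang and Liao [23].

Several of our tools are borrowed. Shifted tilings are due to Hochbaum and Maass [7] and Baker [8]. The localization in Appendix B is in the spirit of Sjöstrand's proof of Wiener's lemma [25]. Lemma 3 uses the proximity argument of [9]. Theorem 3 is related to the hardness of spreading points within prescribed regions [26], although it needs a large gap in the displacement rather than in the separation.

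## 6. Conclusions

For convex apertures in fixed dimension, stable spectral estimation and nearly linear-time stable estimation have the same separation threshold. Above it, coherence inhibition supports near-optimal least-squares fitting and compressive recovery, provided that the output separation is relaxed slightly. In two or more dimensions the fitting problem requires this relaxation unless $\mathrm P=\mathrm{NP}$.

We have not determined $\alpha_*$ for the disk, or what happens at $\alpha_*$ itself. Our limit concerns error proportional to the noise, and we have not excluded weaker, Hölder-type stability slightly below it. It also remains open whether the factor $1+\epsilon$ can be achieved for untapered apertures in two or more dimensions, and whether the local search can be made practical.

## Appendix A. Proof of Lemma 1

For part 1, start from an optimal list. An adjustment of length at least $\theta$ has $s^2\ge\theta^2(|a|^2+|b|^2)$, so replacing it by a deletion and an insertion costs a bounded factor. Then pair all remaining tones at distance less than $\theta$. Each new pair costs at most $(2+\theta^2)(|a|^2+|b|^2)$. The result is the $\theta$-matching.

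For part 2, let $l\in(\mathbb Z/N\mathbb Z)^d$ be a nearest lattice point to the anchor of an edit. In multi-index notation,
$$\mathbf e(f)=\sum_k\frac{(f-l)^k}{k!}\mathbf D_k\mathbf e(l),\qquad
\mathbf D_k=\operatorname{diag}\big((2\pi in/N)^k\big),\qquad\|\mathbf D_k\|\le\pi^{|k|}. \tag{A.1}$$
The matrix $\mathbf F$ with columns $\mathbf e(l)$ consists of rows of a unitary matrix, so $\|\mathbf F\|\le1$. Summing over edits gives $\mathbf v=\sum_k\mathbf D_k\mathbf F\mathbf m_k/k!$, where $\mathbf m_k[l]$ collects the $k$th moments of the edits assigned to $l$. For any smooth $\varphi$,
$$|b\varphi(f)-a\varphi(g)|\le|b-a||\varphi(g)|+|b||f-g|\sup_{[g,f]}|\nabla\varphi| . \tag{A.2}$$
Each $l$ receives boundedly many edits. Hence $\|\mathbf m_k\|_2\le C^{|k|+1}(\sum s_e^2)^{1/2}$, and summing over $k$ proves part 2.

In part 3, each $\mathbf m_k$ has at most $2K$ nonzero entries. The unit vectors with this property have Gaussian width $O(\sqrt{K\log(eP/K)})$. A linear map increases width by at most its norm, so we can again sum over $k$. □

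## Appendix B. Proof of Theorem 1

Instability passes to smaller separations, so every $\alpha<\alpha_*$ is unstable. Since $\Omega$ contains a centered ball, inequality (C.3) below shows that $\alpha_*<\infty$. The proof of that inequality does not use the present theorem.

Let $\alpha>\alpha_*$. We prove (1) by cutting a pair of spectra into pieces of one fixed size. Choose $\alpha_1\in(\alpha_*,\alpha)$ and put $\lambda=\alpha_1/\alpha$. By convexity, there is $0<\sigma\le1/(4\pi)$ such that the closed $\sigma$-neighborhood of $\lambda\overline\Omega$ lies in $\Omega$. The taper is bounded below on that neighborhood.

*A window with exponentially small tails.* Take a real Schwartz function $\psi$ with $\psi(0)=1$ whose Fourier transform is nonnegative and supported in the ball of radius $\sigma$. Then $|\psi|\le1$, $|\nabla\psi|\le1$ and $|\psi(u)|\le A/|u|$ for some $A$. For large $R$, put
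$$m=\lfloor R/(8A)\rfloor,\qquad\chi(u)=\psi(u/m)^m .$$
The Fourier transform of $\chi$ is supported in the same ball, so $\|\nabla\chi\|_2\le\frac12\|\chi\|_2$. Also $\|\chi\|_2\ge c$, because $\chi(0)=1$ and $|\nabla\chi|\le1$.

For $|u|\ge R/4$, both $|\chi(u)|$ and $|\nabla\chi(u)|$ are at most $(R/(8|u|))^{m-1}$. A smooth cutoff therefore splits $\chi=\chi^0+\chi^1$, with $\chi^0$ supported in $|u|\le R/2$ and
$$|\chi^1(u)|+|\nabla\chi^1(u)|\le e^{-\gamma R}(1+|u|)^{-d-1}. \tag{B.1}$$
Here $\gamma>0$ does not depend on $R$, and neither do the unmarked constants below.

Since $\alpha_1$ is not unstable, there are arbitrarily large $R$, each with some $N_1\ge4R$, such that on the torus of side $N_1$,
$$\operatorname{dist}(\mathbf x_1,\mathbf x_1')^2\le e^{\gamma R}\|\mathbf x_1-\mathbf x_1'\|_2^2 \tag{B.2}$$
for all $\alpha_1$-separated spectra supported in the ball of radius $R$.

*Localizing the edits.* Take $\alpha$-separated spectra on a torus of any side $N\ge\alpha$, with signals $\mathbf x,\mathbf x'$. Let $D^2=\sum s_e^2$ for their $\alpha/2$-matching. Extend the spectra and the edits periodically to $\mathbb R^d$, and let $\nu$ be the difference of the two measures.

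For a function $\varphi$, multiply every amplitude by the value of $\varphi$ at its frequency. Let $\mathcal E(\varphi)$ be the resulting sum of squared edit sizes. Then $\sqrt{\mathcal E}$ is a seminorm. Write $\varphi_z=\varphi(\cdot-z)$, and let integrals in $z$ run over one period.

For an adjustment,
$$|a\chi_z(g)-b\chi_z(f)|^2\ge\tfrac12|a-b|^2|\chi_z(g)|^2-|b|^2|\chi_z(f)-\chi_z(g)|^2 .$$
Sum over periodic copies and integrate. The last term contributes at most $\frac14|b|^2|f-g|^2\|\chi\|_2^2$, which is absorbed by the frequency part of the edit size. Together with (B.1), this gives
$$\int\mathcal E(\chi_z)\,dz\ge\tfrac12\|\chi\|_2^2D^2,\qquad
\int\mathcal E(\chi^1_z)\,dz\le Ce^{-2\gamma R}D^2 .$$
Hence $\int\mathcal E(\chi_z^0)\,dz\ge cD^2$ for large $R$.

*Applying the finite-size bound.* Multiply the two spectra by $\chi_z^0$, translate them by $-z$, and contract them by $\lambda$. The resulting pair satisfies the hypotheses of (B.2). By Lemma 1, its squared distance is at least $c\,\mathcal E(\chi_z^0)$. Up to phases, its sample differences are $N_1^{-d/2}\int\chi_z^0(u)e^{2\pi i\xi\cdot u}d\nu(u)$ at no more than $N_1^d$ points $\xi\in\lambda\Omega$, which do not depend on $z$. Therefore
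$$D^2\le Ce^{\gamma R}\sup_{\xi\in\lambda\Omega}\int\Big|\int\chi_z^0(u)e^{2\pi i\xi\cdot u}\,d\nu(u)\Big|^2dz . \tag{B.3}$$

Substitute $\chi^0=\chi-\chi^1$. By Parseval's identity, the integral with $\chi$ equals
$$\sum_n|\widehat\chi(n/N-\xi)|^2|\mathbf x[n]-\mathbf x'[n]|^2\le C\|\chi\|_1^2\|\mathbf x-\mathbf x'\|_w^2 .$$
Only observed samples occur here, by the choice of $\sigma$.

By (A.2) and (B.1), the inner integral with $\chi^1$ is at most $Ce^{-\gamma R}\sum_es_e(1+|g_e-z|)^{-d-1}$, where $g_e$ is the anchor of $e$. Anchors have bounded density. By Cauchy–Schwarz, the integrated square is at most $Ce^{-2\gamma R}D^2$. Thus (B.3) gives
$$D^2\le C_R\|\mathbf x-\mathbf x'\|_w^2+Ce^{-\gamma R}D^2 .$$
Fix an $R$ satisfying (B.2) for which $Ce^{-\gamma R}\le1/2$. This proves (1).

Finally, if $\alpha<1$ and $N$ is large, the grid of spacing $N/(N+1)$ is $\alpha$-separated and has more than $P$ points. Its sinusoids are linearly dependent, so (1) fails. Hence $\alpha_*\ge1$. □

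## Appendix C. Proof of Theorem 2

Let $\alpha>j_d/(\pi\kappa)$ and $r=\alpha/2$. Let $\nu=\sum_fb_f\delta_f-\sum_ga_g\delta_g$ be a difference of $\alpha$-separated spectra. Write $B_s$ for the centered ball of radius $s$. Convolutions with $\nu$ are regarded as functions on the torus.

*A positivity property.* If $p$ and $q$ are bounded, nonnegative, radially nonincreasing and supported in $\overline{B_r}$, then
$$\langle p*\nu,q*\nu\rangle\ge0 . \tag{C.1}$$
By superposition, it suffices to take $p=1_{B_s}$ and $q=1_{B_t}$ with $s,t\le r$. Put $G=p*q$, periodized. Balls of radius $r$ around separated points are disjoint, so $\sum_gG(f-g)\le|B_s|$. Exchanging $p$ and $q$ gives the bound $|B_t|$ as well. All row and column sums of $[G(f-g)]$ are therefore at most $G(0)=\min\{|B_s|,|B_t|\}$. Now
$$\langle p*\nu,q*\nu\rangle=G(0)\Big(\sum|a_g|^2+\sum|b_f|^2\Big)-2\operatorname{Re}\sum_{f,g}b_f\overline{a_g}\,G(f-g),$$
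and $2|a_gb_f|\le|a_g|^2+|b_f|^2$ proves (C.1).

*The Bessel bump.* Put $k=j_d/r<2\pi\kappa$ and $\Psi(t)=t^{1-d/2}J_{d/2-1}(t)$. Define
$$u(x)=\big(\Psi(k|x|)-\Psi(j_d)\big)1_{B_r}(x).$$
Since $\Psi'(t)=-t^{1-d/2}J_{d/2}(t)$, the function $u$ is nonnegative and radially nonincreasing. It vanishes together with its gradient on $|x|=r$. Consequently $(k^2+\Delta)u=c_11_{B_r}$, and integration shows that $c_1>0$. By (C.1),
$$\|\nabla(u*\nu)\|_2^2=k^2\|u*\nu\|_2^2-c_1\langle1_{B_r}*\nu,u*\nu\rangle\le k^2\|u*\nu\|_2^2 .$$
At least a fraction $1-(k/2\pi\kappa)^2$ of the Fourier energy of $u*\nu$ must then lie in $\Omega$. Hence
$$\|u*\nu\|_2\le C\|\mathbf x-\mathbf x'\|_2 . \tag{C.2}$$

*Recovering the parameters.* Let $u_0$ be the value of $u$ on $|x|=r/2$, and put $u_1=(u-u_0)_+$. Both $u_1$ and $u-u_1$ satisfy the hypotheses of (C.1), so $\|u_1*\nu\|_2\le\|u*\nu\|_2$.

Tones in different edits of the $r$-matching are at least $r$ apart. Different edits therefore contribute to $u_1*\nu$ on disjoint sets. An insertion or deletion contributes squared norm $\|u_1\|_2^2s^2$. An adjustment contributes $\|u_1\|_2^2$ times
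$$\zeta|a-b|^2+(1-\zeta)(|a|^2+|b|^2),$$
where $\zeta\in[0,1]$ is the normalized autocorrelation of $u_1$ at $f-g$. Plancherel's theorem gives $1-\zeta\ge c|f-g|^2$ for $|f-g|\le r$, so this is at least $cs^2$. With (C.2),
$$\operatorname{dist}(\mathbf x,\mathbf x')\le C\|\mathbf x-\mathbf x'\|_2 . \tag{C.3}$$
Thus $\alpha$ is not unstable, which proves the upper bound.

*The planar lower bound.* Let $\alpha<2/(\sqrt3\kappa)$. For large $N$, choose a sublattice of $N^{-1}\mathbb Z^2$ close to a hexagonal lattice with shortest vector slightly longer than $\kappa$. Its dual contains $N\mathbb Z^2$ and is $\alpha$-separated. Unit tones on this dual give a signal that vanishes except at $n=0$. A small translate gives the same signal. So (1) fails, and $\alpha\le\alpha_*$. □

## Appendix D. Proof of Theorem 3

We reduce from the NP-complete problem Partition: given positive integers $c_1,\dots,c_m$ with sum $S$, decide whether some subset sums to $S/2$. Lengths are measured in units of $\alpha$, and $\delta>0$ is a small rational chosen below.

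*The template.* We use *light* tones of amplitude $\delta^{-1}$ and *heavy* tones of amplitude $\delta^{-3}$, arranged in $m$ rows. Row $k$ has its origin at $(0,3.6(k-1))$. Relative to this origin it contains the following tones, together with their mirror images in the vertical axis.

| Type | Positions |
|---|---|
| Light | $V=(0,0)$, $(1,0)$, $H=(2,0)$, $(3,0)$, $A=(4,0)$ |
| Light | $B=(4.6,0.8)$, $Y=(4,1.6)$, $Z=(4,2.6)$ |
| Heavy, squeezing $V$ | $(0,\pm(1-c_k^2\delta^2/2))$ |
| Heavy, touching $H$ | $(21/13,\pm12/13)$ |
| Heavy, touching $B$ and $Y$ respectively | $(5.6,0.8)$, $(3,1.6)$ |

Add heavy tones at $(\pm4,-1)$ in the first row and at $(\pm4,\,3.6+3S\delta/8)$ in the last. If $d>2$, add heavy tones at distance $1$ from each $V$ in both directions along every further axis.

When $\delta=0$, every pair of distinct positions is at distance either exactly $1$ or more than $1.1$. Call the former pairs *contacts*.

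Let $K=O(m)$ be the number of tones, take $N=\lceil20\alpha K^p\rceil$, and let $\mathbf x_0$ be the template's signal. For small $\delta$, the template is $\beta$-separated for a fixed $\beta\in(\alpha_*,\alpha)$. Let $\mathbf y$ be a rational approximation with $\|\mathbf y-\mathbf x_0\|_2\le1$. It can be listed on the whole sampling cube, with entries outside the aperture ignored.

*Contact inequalities.* Suppose a contact has unit direction $n$ and relative displacement $v$. The condition $n\cdot v\ge0$ implies $|n+v|\ge1$. Conversely, $|n+v|\ge1$ implies $n\cdot v\ge-|v|^2/2$.

Denote displacement coordinates by subscripts. With heavy tones fixed, the linear conditions on the right half of a row imply
$$A_1\ge H_1\ge V_1,\qquad 5H_1\pm12H_2\ge0,\qquad B_1\le0,\qquad Y_1\ge0,$$
$$3B_1+4B_2\ge3A_1+4A_2,\qquad -3Y_1+4Y_2\ge-3B_1+4B_2,\qquad Z_2\ge Y_2 .$$
Together they give $Z_2\ge A_2+\frac34\max\{V_1,0\}$. The value of $A_2$ in the next row is at least $Z_2$. In the first row $A_2\ge0$, and in the last row $Z_2\le3S\delta/8$. Summing over rows, and doing the same on the left, gives
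$$\sum_k\max\{V_1^{(k)},0\}\le S\delta/2,\qquad\sum_k\max\{-V_1^{(k)},0\}\le S\delta/2 . \tag{D.1}$$

*If a partition exists.* Move the $k$th tone $V$ horizontally by $\pm c_k\delta$, according to the partition. It then clears the two squeezing tones, since $c_k^2\delta^2+(1-c_k^2\delta^2/2)^2\ge1$.

On the right, put $t_k=\max\{V_1^{(k)},0\}$ and $v_k=\frac34\sum_{l<k}t_l$. Move the three light tones between $V$ and $A$ by $(t_k,0)$. Move $A$ by $(t_k,v_k)$, and move $B,Y,Z$ by $(0,v_{k+1})$. Do the same on the left. All remaining contacts satisfy their linear conditions, so the result is some $\mathbf x\in\mathcal T_{K,\alpha}$. Only light tones moved, each by at most $2S\delta$. Lemma 1 gives
$$\|\mathbf y-\mathbf x\|_2\le E_0:=\lceil CSm\rceil,$$
independently of $\delta$.

*If a moderately good fit exists.* Suppose $\mathbf x\in\mathcal T_{K,\alpha}$ has $\|\mathbf y-\mathbf x\|_w\le2^{N^p}E_0$. Theorem 1 gives $\operatorname{dist}(\mathbf x,\mathbf x_0)\le G:=C2^{N^p}E_0$, where we may assume $G\ge S$. Set $\delta=1/\lceil C'mG^2\rceil$ with $C'$ large. This has polynomially many bits.

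Every template amplitude exceeds $G$, so every template tone is paired with a tone of $\mathbf x$. Light tones move by $O(G\delta)$ and heavy tones by $O(G\delta^3)$. Each linear contact inequality therefore holds with error $O(G^2\delta^2)$, and (D.1) holds with error $O(mG^2\delta^2)$. Also $V_l=O(G^2\delta^2)$ for $l\ge3$.

Compare $V$ with the squeezing tone toward which it has moved vertically. Separation forces
$$1\le V_1^2+(1-c_k^2\delta^2/2)^2+O(G\delta^3+G^4\delta^4),$$
so $|V_1|\ge c_k\delta-O(G^2\delta^2)>0$. Divide the indices according to the sign of $V_1$. By (D.1), each class has $\sum c_k\le S/2+O(mG^2\delta)$. For large $C'$ the error is less than $1/2$. By integrality both classes sum to $S/2$, so a partition exists.

Dividing $\mathbf y$ by $E_0$ gives the stated gap. □

## Appendix E. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Since $w$ is continuous and vanishes outside $\Omega$, there is a real $p\in C_c^\infty(\Omega)$ with $|w^2-p|\le c\tau$. By Lemma 1, replacing $w^2$ by $p$ changes the expression to be bounded by at most $(\tau/2)\sum s_e^2$.

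Poisson summation gives
$$\sum_np(n/N)\,\mathbf e(f)[n]\,\overline{\mathbf e(g)[n]}=\sum_{l\in\mathbb Z^d}\check p(f-g+Nl),$$
where $\check p$ is a Schwartz function. Apply (A.2) in each variable. Two edits whose anchors are at distance $t$ then interact by at most $C_ps_es_{e'}(1+t)^{-d-1}$.

Anchors have bounded density, so pairs with $t\ge Q$ contribute at most $(C_p/Q)\sum s_e^2$. This is at most $(\tau/2)\sum s_e^2$ for large $Q$. If $t<Q$ and the anchors lie in different cubes, then both are at distance less than $Q$ from a face. These pairs contribute at most a constant $\Lambda$ times the sum of $s_e^2$ over such edits. □

*Proof of Lemma 3.* For $\lambda\ge0$, minimize cost plus $\lambda$ times weight in each group. Increase $\lambda$ from zero, switching one group at a time, until the selection first becomes feasible. This requires sorting at most $Wm$ breakpoints. Call the resulting selection $\mathcal S$. If no switch was needed, it is optimal. Otherwise its weight lies in $(K-W,K]$.

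Take an optimal selection $\mathcal S^*$ that differs from $\mathcal S$ in as few groups as possible, and suppose that they do differ. Consider the weight differences, $\mathcal S^*$ minus $\mathcal S$, in these groups. By the choice of $\mathcal S$, reverting a set of groups whose differences have nonpositive sum does not increase the cost. Hence no nonempty subset of the differences sums to zero, and their total lies in $(0,W)$.

Order the differences by taking a negative one whenever the current sum is positive and one remains, and a positive one otherwise. All partial sums lie in $[-W,W]$, and they are distinct. So there are at most $2W$ differences.

For each possible weight difference, it therefore suffices to retain the $2W$ groups in which that change is cheapest. Exhaustive search among the retained changes takes $O_W(1)$ operations. □
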